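\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\terms}{\mathcal{T}}
\newcommand{\pts}{\mathcal{P}}
\newcommand{\rays}{\mathcal{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Spanning Proof of the Facet Theorem\\ for Simple $\mathcal{V}$-Polyhedral Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Simple $\mathcal{V}$-polyhedral cuts} are disjunctive cuts computed from one basis cone per disjunctive term. Balas and Kazachkov showed that, without primal degeneracy, such a cut defines a facet of the disjunctive hull whenever it has a basis with no stray ray. Their proof converts the basis into $n$ points on the cut, whose affine independence must then be verified. We give a proof that needs no such verification: each vector of the basis is a point of the face or, up to scale, a difference of two of its points, so the face spans the space. The same observation yields both directions of their theorem on split disjunctions, for any number of terms. We also show that the condition on stray rays is necessary for polytopes, and that it holds automatically for splits.
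\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper simplifies the proof of the facet theorem for \emph{$\mathcal{V}$-polyhedral disjunctive cuts} (VPCs), due to Balas and Kazachkov~\cite[Theorem~7]{BK}. Their method replaces each term of a disjunction by a single simplicial cone, which discards most of the constraints of the term. The facet theorem explains why the resulting cuts can still be as strong as the disjunction allows.

Describing disjunctive cuts by the points and rays they must preserve goes back to the reverse polar of Balas~\cite{Balas79}. Perregaard and Balas~\cite{PB} and Louveaux, Poirrier, and Salvagnin~\cite{LPS} compute with this description by generating its rows as needed. The cone relaxation of~\cite{BK}, developed in the dissertation of Kazachkov~\cite{Kaz}, fixes a small set of rows in advance. Later papers recover Farkas multipliers for the cuts~\cite{KB} and carry them over to perturbed instances~\cite{KKR}. The only earlier proof of the facet theorem that we know is the one by its authors.\footnote{Theorem numbers and comparisons refer to the arXiv version of~\cite{BK} dated February 18, 2024. We have not compared against the text of the journal version.}

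That proof starts from a basis of $n$ points and rays, replaces each ray by a point reached by moving along it from the apex of its cone, and asserts that the $n$ resulting points are affinely independent. The assertion is true for short enough steps, but it needs a further argument, because the apex need not belong to the basis. Appendix~\ref{app:example} shows what can go wrong and supplies a determinant argument that completes the proof.

We remove this step by working with the linear span of the whole face. A span is closed under subtraction, so it contains the rays themselves, and these are already independent as members of a basis. Any feasible step length will do, and no new set of points has to be tested. The original proof is short, and the saving is this one step. Its geometric ingredient, moving along a ray from a nondegenerate apex, is retained. Measuring a face by its span is textbook linear algebra; see Nemhauser and Wolsey~\cite[Chapter~I.4]{NW}.

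We also settle a claim in the introduction of~\cite{BK}, that for a nondegenerate split all generated cuts define facets. The theorem on splits proved there assumes that the cut passes through both apexes. We show that every cut from a basic solution does so.

\paragraph{Paper organization.}
Section~\ref{sec:PRLP} proves the facet theorem, its converse for polytopes, and a multiterm form of \cite[Theorem~8]{BK}. Section~\ref{sec:split} treats splits. The general polarity statement \cite[Theorem~1]{BK}, which we do not need, is proved for completeness in Appendix~\ref{app:polarity}.

\paragraph{Notation.}
Let $P := \{x \in \R^n : Ax \ge b\}$ be the linear relaxation of a mixed-integer program, and let $\bar{x}$ be an optimal vertex. A disjunction with finite index set $\terms$ has \emph{terms} and \emph{disjunctive hull}
\[
  P^t := \{x \in P : D^t x \ge D^t_0\}, \qquad
  P_D := \cl\conv\Big(\bigcup_{t \in \terms} P^t\Big).
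\]
Empty terms and constraints with zero left-hand side are discarded, and $\bar{x} \notin P_D$. We translate so that $\bar{x} = 0$. The nonbasic space used in~\cite{BK} differs from these coordinates by an invertible linear map, which affects none of the statements below. We write $[n] := \{1,\dots,n\}$.

\section{Facets from the point-ray linear program}
\label{sec:PRLP}

\subsection{Basis cones and simple VPCs}

For each $t \in \terms$, fix a vertex $p^t$ of $P^t$ and a \emph{cobasis}, that is, $n$ linearly independent constraints of $P^t$ that are tight at $p^t$. (In~\cite{BK}, $p^t$ is optimal over $P^t$; we never use this.) The cobasis defines the \emph{basis cone}
\[
  C^t = p^t + \cone\{r^{t1},\dots,r^{tn}\} \supseteq P^t,
\]
where $r^{tj}$ increases the slack of the $j$th cobasis constraint and keeps the others tight. We call $p^t$ \emph{nondegenerate} if its cobasis is unique. The \emph{simple point-ray hull} is
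\[
  P_D^0 := \conv\{p^t : t \in \terms\} + \cone\{r^{tj} : t \in \terms,\ j \in [n]\}.
\]
It is a polyhedron containing every $C^t$, so $P_D \subseteq P_D^0$.

The \emph{point-ray linear program} has the constraints
\begin{equation}
  \alpha^\T p^t \ge 1, \qquad \alpha^\T r^{tj} \ge 0
  \qquad \text{for all } t \in \terms,\ j \in [n].
  \tag{PRLP$^0$}\label{PRLP0}
\end{equation}
For feasible $\alpha$, the inequality $\alpha^\T x \ge 1$ is a \emph{simple VPC}. It is valid for $P_D^0$, hence for $P_D$, and it is violated by $\bar{x} = 0$.

A point or ray is \emph{tight} if its constraint in \eqref{PRLP0} holds with equality. A \emph{basis} of $\alpha$ consists of $n$ linearly independent tight points and rays, and $\alpha$ is \emph{basic} if it has one. A tight ray is \emph{stray} unless it is a positive multiple of some $r^{tj}$ whose apex $p^t$ is tight. A facet $\alpha^\T x \ge 1$ of $P_D^0$ is \emph{standard} if $\alpha$ has a basis with no stray ray. These definitions follow~\cite{BK}, and none of them depends on the lengths of the rays.

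\subsection{Standard facets are facets of the disjunctive hull}

Nondegeneracy enters only through a choice of those lengths.

\begin{lemma}
\label{lem:scale}
If $p^t$ is nondegenerate, the rays of $C^t$ can be scaled so that $p^t + r^{tj} \in P^t$ for all $j \in [n]$. In particular, $P^t$ is full dimensional.
\end{lemma}
\begin{proof}
A tight constraint outside the cobasis could be exchanged into it, giving a second cobasis. So the constraints outside the cobasis have positive slack at $p^t$, and they survive a short step along any ray of $C^t$.
\end{proof}

We use this scaling from now on. The next statement is the facet theorem.

\begin{theorem}[Balas and Kazachkov {\cite[Theorem~7]{BK}}]
\label{thm:main}
Let every $p^t$ be nondegenerate. If a feasible solution $\alpha$ of \eqref{PRLP0} has a basis with no stray ray, then $\alpha^\T x \ge 1$ defines a facet of $P_D$ and cuts off $\bar{x}$. In particular, this holds for every standard facet of $P_D^0$.
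\end{theorem}
\begin{proof}
The points of the basis lie in the face $F := \{x \in P_D : \alpha^\T x = 1\}$. Each ray of the basis is a multiple of a tight ray $r^{tj}$ with tight apex $p^t$, and
\[
  r^{tj} = (p^t + r^{tj}) - p^t
\]
is a difference of two points of $F$. Hence $F$ spans $\R^n$. As $F$ lies in a hyperplane, it has dimension $n-1$, so it is a facet of the full-dimensional set $P_D$. Finally, $\alpha^\T \bar{x} = 0 < 1$.
\end{proof}

For polytopes, the span also gives a converse, so a simple VPC from nondegenerate apexes defines a facet of $P_D$ exactly when it is standard.

\begin{proposition}
\label{prop:converse}
Let $P$ be bounded and let $\alpha$ be feasible to \eqref{PRLP0}. If the face $F := \{x \in P_D : \alpha^\T x = 1\}$ has dimension $n-1$, then $\alpha$ has a basis with no stray ray.
\end{proposition}
\begin{proof}
The terms are polytopes, so $F$ is the convex hull of the union of the sets $F \cap P^t$. Write $x \in F \cap P^t$ as $p^t + \sum_j \mu_j r^{tj}$ with $\mu \ge 0$. The equation $\alpha^\T x = 1$ forces $p^t$ to be tight, along with each $r^{tj}$ for which $\mu_j > 0$. Thus $F$ lies in the span of the tight points and the tight rays that are not stray. The affine hull of $F$ is a hyperplane missing the origin, so this span is $\R^n$, and we may choose a basis among its generators.
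\end{proof}

\subsection{Inequalities tight at every apex}

When all apexes are tight, the two hulls cannot be told apart by the dimension of the face. For $|\terms| = 2$, the next theorem contains both statements of \cite[Theorem~8]{BK}. An extension to more terms is mentioned there without proof. The inequality need not cut off $\bar{x}$.

\begin{theorem}
\label{thm:all-tight}
Let every $p^t$ be nondegenerate and satisfy $\alpha^\T p^t = \beta$. Then $\alpha^\T x \ge \beta$ defines a facet of $P_D$ if and only if it defines a facet of $P_D^0$.
\end{theorem}
\begin{proof}
Validity for $P_D$ gives $\alpha^\T r^{tj} = \alpha^\T(p^t + r^{tj}) - \beta \ge 0$ for all $t$ and $j$, and hence validity for $P_D^0$. The reverse implication follows from $P_D \subseteq P_D^0$.

For a valid inequality, let $F \subseteq F^0$ be the faces it defines in $P_D$ and $P_D^0$. The face $F^0$ is generated by the apexes and the rays with $\alpha^\T r^{tj} = 0$. These are points of $F$ and differences of points of $F$, so $F^0$ lies in the affine hull of $F$. Thus $\dim F = \dim F^0$, and both hulls are full dimensional.
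\end{proof}

\section{Split disjunctions}
\label{sec:split}

Consider a split with both terms nonempty.\footnote{If only one term is nonempty, its apex belongs to every basis, since the tight rays lie in $\alpha^\perp$. Then no ray is stray, and Theorem~\ref{thm:main} applies directly.} In our coordinates it reads
\[
  \pi^\T x \le \pi_1 \quad\vee\quad \pi^\T x \ge \pi_2,
\]
where $\pi_1 < 0 < \pi_2$ because $\bar{x} = 0$ lies in $P$ but in neither term. We show that stray rays cannot occur for a basic solution.

The first half of the proof below is the point-ray form of a known fact about lift-and-project cuts: a cut that is not implied by $P$ has a positive multiplier on each side of the split (Balas and Perregaard~\cite{BP}). Kazachkov and Balas~\cite[Lemma~3]{KB} identify the multipliers of a simple VPC with the numbers $\alpha^\T r^{tj}$. We argue directly.

\begin{lemma}
\label{lem:split}
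For a split, let $\alpha$ be feasible to \eqref{PRLP0}. Then each cobasis contains its split constraint, every tight ray is orthogonal to $\pi$, and every basis of $\alpha$ contains both $p^1$ and $p^2$.
\end{lemma}
\begin{proof}
Fix $t$ and expand $0 = \bar{x} = p^t + \sum_j \mu_j r^{tj}$. The coefficient $\mu_j$ has the sign of the slack of $\bar{x}$ in the $j$th cobasis constraint, so $\mu_j \ge 0$ for constraints of $P$. Since
\[
  \sum_j \mu_j\, \alpha^\T r^{tj} = -\alpha^\T p^t < 0,
\]
some $j$ has $\mu_j < 0$ and $\alpha^\T r^{tj} > 0$. This index belongs to the split constraint, and its ray is not tight. The other rays of $C^t$ keep the split constraint tight, so they are orthogonal to $\pi$.

The vectors $\alpha$ and $\pi$ are linearly independent, because $\alpha$ is positive on both apexes, whereas $\pi$ takes opposite signs on them. The tight rays are orthogonal to both vectors, so a basis contains at most $n-2$ rays. It must therefore contain two points.
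\end{proof}

\begin{corollary}
\label{cor:split}
For a split with $p^1$ and $p^2$ nondegenerate, the basic feasible solutions of \eqref{PRLP0} give exactly the facets of $P_D$ that contain $p^1$ and $p^2$ and cut off $\bar{x}$.
\end{corollary}
\begin{proof}
For a basic solution, both apexes are tight by Lemma~\ref{lem:split}. No ray is stray, so Theorem~\ref{thm:main} applies. Conversely, scale a facet of the stated kind to $\alpha^\T x \ge 1$. By Theorem~\ref{thm:all-tight}, it defines a facet of $P_D^0$, so $\alpha$ is feasible. That facet spans $\R^n$ and is generated by tight points and rays, which therefore include a basis.
\end{proof}

Branching on a binary variable always makes the apexes degenerate, because the branching constraint and the opposite variable bound are both tight. Suppose that this bound is the only tight constraint outside each cobasis. Then basic solutions still define facets. Indeed, the proof of Lemma~\ref{lem:scale} remains valid for rays orthogonal to $\pi$, and by Lemma~\ref{lem:split} these include all tight rays. The proof of Theorem~\ref{thm:main} then gives $\dim F = n-1$. Moreover, $P_D$ is full dimensional, since $P^1$ has dimension $n-1$ and $p^2$ lies outside its affine hull.

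\section{Conclusion \& open problems}

The facet theorem comes down to one subtraction: a tight ray at a tight, nondegenerate apex is a difference of two points of the face. For polytopes, this accounts for every facet of $P_D$ among the simple VPCs. For nondegenerate splits, it applies to every basic solution.

At a degenerate apex, some rays of the basis cone may leave the term immediately, and the cuts then depend on the cobasis. We leave open how to choose the cobasis efficiently so that many of the cuts define facets.

\appendix

\section{Example of dependent points from an independent basis}
\label{app:example}

Replacing the rays of a basis by points can destroy independence. Take $\alpha = (0,0,1)$, the tight apexes
\[
  p^1 = (0,0,1), \qquad p^2 = (4,0,1), \qquad p^3 = (2,1,1),
\]
and a ray $r = (0,-1,0)$ of $C^3$. Then $\{p^1,p^2,r\}$ is a basis with no stray ray. However, $p^3 + r$ is the midpoint of $p^1$ and $p^2$, so a unit step produces three collinear points.

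The proof in~\cite{BK} can be completed as follows. Replace each ray $r$ of the basis by $p^{t(r)} + \lambda r$, where $p^{t(r)}$ is a tight apex for $r$. The determinant of the resulting $n$ vectors is a polynomial in $\lambda$ whose leading coefficient is the determinant of the basis. It has finitely many roots, so all sufficiently small $\lambda > 0$ give independent points. The proof of Theorem~\ref{thm:main} has no use for this argument: in the example, it simply recovers $r$ as $(p^3 + r) - p^3$.

\section{Extreme rays of the unnormalized program}
\label{app:polarity}

The same subtraction proves the classical polarity statement recorded as \cite[Theorem~1]{BK}; see also \cite{Balas79} and \cite[Chapter~I.4]{NW}. For finite sets $\pts \ne \emptyset$ and $\rays$ in $\R^n$, let $Q := \conv(\pts) + \cone(\rays)$ and
\[
  K := \{(\alpha,\beta) : \alpha^\T p \ge \beta \text{ for all } p \in \pts,\ \alpha^\T r \ge 0 \text{ for all } r \in \rays\}.
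\]

\begin{proposition}
The inequality $\alpha^\T x \ge \beta$ is valid for $Q$ exactly when $(\alpha,\beta) \in K$. If $Q$ is full dimensional and $\alpha \ne 0$, it defines a facet of $Q$ exactly when $(\alpha,\beta)$ generates an extreme ray of $K$.
\end{proposition}
\begin{proof}
Membership in $K$ gives validity by linearity. The converse follows by testing the points $p + \lambda r \in Q$, for $\lambda \ge 0$.

If $Q$ is full dimensional, the rows $(p,-1)$ and $(r,0)$ defining $K$ have rank $n+1$. So $K$ is pointed, and a nonzero element generates an extreme ray exactly when its tight rows have rank $n$. Let $F$ be the face of $Q$ defined by $(\alpha,\beta) \in K$, with $\alpha \ne 0$. If no point is tight, then $F$ is empty and the tight rows lie in $\alpha^\perp \times \{0\}$, so their rank is less than $n$. Otherwise, the tight points and rays generate $F$, and $(r,0) = (p+r,-1) - (p,-1)$. The tight rows then have the same span as $F \times \{-1\}$, so their rank is $\dim F + 1$.
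\end{proof}

The two provisos are not written in the statement in~\cite{BK}, but they are needed. For $Q = [0,\infty)$, the trivial inequality $0 \ge -1$ generates an extreme ray of $K$. For a segment in $\R^2$, the cone $K$ contains a line and has no extreme ray.

\end{document}
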